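\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\hw}{\hat{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\vskip 5mm\noindent #1\par\nopagebreak\vskip 2mm}
\newcommand{\refitem}{\par\noindent\hangindent=1.5em}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}

\begin{document}

\noindent THE BRESLOW ESTIMATOR ON THE WHOLE LINE: EXACT RATES AND\\
ASYMPTOTIC LINEAR REPRESENTATION
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{ABSTRACT}

We determine the behavior of the Breslow estimator, and of the survival curves derived from it,
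on the entire support of the follow-up time in the Cox model. The tails of the survival and
censoring distributions are arbitrary, and the covariates need only a finite nonsingular covariance
matrix. For every such model we find the exact order of the supremum error, and we show that no
estimator improves on it over a neighborhood of the model. We give necessary and sufficient
conditions for the rate $n^{-1/2}$ and for weak convergence. Under the latter, the asymptotic linear
representation holds on the whole line. We also obtain a limit theorem of Hall--Wellner type
that is valid up to the last observation in every model, and a central limit theorem for the
unrestricted mean survival time.

\head{1. INTRODUCTION}

In the proportional hazards model of Cox (1972), the survival curve of a subject with given
covariates is estimated by combining the maximum partial likelihood estimator with the estimator of
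the baseline cumulative hazard that Breslow suggested in the discussion of that paper. The large
sample theory goes back to Tsiatis (1981) and Andersen and Gill (1982). Lopuha\"a and Nane (2013)
refined it to an asymptotic linear representation that allows unbounded covariates. These results
for the Breslow estimator hold on a fixed interval $[0,M]$, at the end of which a positive fraction
of the population is still at risk. The same restriction underlies the confidence bands of
Lin et al.~(1994), the restricted means of Zucker (1998), and the analysis of isotonic estimators by
Durot and Musta (2019). Portier et al.~(2018) obtain weak convergence on the half line in a cure
model, where the risk set never empties, and note that the corresponding result for the Cox model is
confined to bounded intervals. In practice, however, the curve is drawn up to the last observation,
and the mean survival time depends on all of it.

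For the Kaplan--Meier estimator the restriction was removed long ago. Uniform consistency on the
whole line is due to Wang (1987) and Stute and Wang (1993). Gill (1983) and Ying (1989) proved weak
convergence under the condition $\int\mathrm{d}F/(1-G_-)<\infty$, where $F$ and $G$ are the survival
time and censoring distributions. Central limit theorems for the mean and other integrals were given
by Gill (1983), Stute (1995) and Akritas (2000). Cs\"org\H{o} (1996) constructed Gaussian
approximations up to large order statistics, and Chen and Lo (1997) found necessary and sufficient
conditions for polynomial rates of uniform convergence. We know of no comparable theory for the Cox
model.

Here we develop such a theory. Our main result, Theorem~\ref{th:rate}, identifies an explicit
sequence $r_n$ that is the exact order in probability of the supremum error of the estimated survival
curve. It requires no tail condition and no regular variation. Theorem~\ref{th:minimax} shows that
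$r_n$ is also the minimax rate over a neighborhood of the given model, so the Breslow estimator adapts
to every tail behavior without tuning. Theorem~\ref{th:rep} characterizes the models in which the rate
is $n^{-1/2}$ and those in which the process converges weakly, and in the latter it extends the
representation of Lopuha\"a and Nane (2013) to the whole line. The criterion is an integral test of
the Chibisov--O'Reilly kind; see O'Reilly (1974) and, for weighted processes under censoring,
Einmahl and Koning (1992). These theorems contain the Kaplan--Meier estimator as a special case.
There the criterion is strictly weaker than Gill's condition, and we have not seen the general
formula for $r_n$ before. Theorems~\ref{th:band} and~\ref{th:mean} concern a statistic of
Hall--Wellner type and the mean survival time.

The proofs for the Kaplan--Meier estimator compare the number at risk with its expectation. In the
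Cox model the risk set is weighted by relative risks that may be arbitrarily large or small. Its
expected weight can be dominated by subjects who do not appear in the sample, and the jumps of the
Breslow estimator can exceed one long before the last observation. We use instead that subjects with
a large relative risk fail quickly. As a result, the weight of the risk set is bounded below by a
multiple of its expectation \emph{at a slightly later time}. This yields finite sample inequalities
with universal constants. The martingale treatment of the mean follows Gill (1983), the convexity
argument for the regression parameter follows Andersen and Gill (1982) and Hjort and Pollard (1993),
and the minimax bounds use the standard testing arguments of Le Cam and Fano.

Section~2 contains the model and the notation. The rate and its optimality are established in
Section~3, after some preparatory lemmas. Section~4 treats the representation and weak convergence,
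and Section~5 the mean survival time.

\head{2. BACKGROUND, NOTATION, AND ASSUMPTIONS}

The survival time $X$ and the censoring time $C$ take values in $(0,\infty]$ and are conditionally
independent given a time invariant covariate vector $Z\in\mathbb{R}^p$. The Cox model states that
\[
\PP(X>t\mid Z)=\exp\{-\theta\Lambda_0(t)\},\qquad \theta=\e^{\beta_0'Z}.
\]
We observe $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$, where
$T=\min(X,C)<\infty$ and $\Delta=\one\{X\le C\}$. Let $\tau\le\infty$ be the right end point of the
support of $T$, let $S_0=\e^{-\Lambda_0}$, and write $\|f\|=\sup_{0\le t<\tau}|f(t)|$. The following
assumptions are in force throughout.
\begin{description}
\item (B1) $S_0$ is continuous, $S_0(0)=1$, and $S_0$ is strictly decreasing on $[0,\tau)$.
\item (B2) $\E|Z|^2<\infty$ and the covariance matrix of $Z$ is nonsingular.
\end{description}
The law of $C$ may depend on $Z$ in any way and may have atoms. Uncensored data are allowed, and so
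is $p=0$, the model without covariates.

Let $Y_i(t)=\one\{T_i\ge t\}$, $N_i(t)=\Delta_i\one\{T_i\le t\}$ and $N=\sum_iN_i$. Let $\hb$ be a
maximizer of the partial likelihood, defined arbitrarily if there is none, and put
\[
\hw(t)=\frac1{\sum_i\e^{\hb'Z_i}Y_i(t)},\qquad w(t)=\frac1{\sum_i\theta_iY_i(t)},
\]
with $1/0=\infty$. Both functions are nondecreasing. The Breslow estimator and the two usual
estimators of $S_0$ are
\[
\Lambda_n(t)=\int_0^t\hw\dd N,\qquad S_n(t)=\e^{-\Lambda_n(t)},\qquad
\tilde S_n(t)=\prod_{i:\,T_i\le t,\ \Delta_i=1}\bigl(1-\hw(T_i)\bigr)_+ .
\]
For $p=0$, $\tilde S_n$ is the Kaplan--Meier estimator. Replacing $Z$ by $Z-z$ leaves $\hb$ unchanged
and turns $\Lambda_0$ and $\Lambda_n$ into $\e^{\beta_0'z}\Lambda_0$ and $\e^{\hb'z}\Lambda_n$.
Hence \emph{all results below apply to the survival curve at any covariate value $z$}.

For $0<t<\tau$ define
\[
\Phi(t)=\E[\theta\one\{T\ge t\}],\quad m(t)=\frac{\E[Z\theta\one\{T\ge t\}]}{\Phi(t)},\quad
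v(t)=\int_0^t\frac{\mathrm{d}\Lambda_0}{\Phi},\quad A_0(t)=\int_0^tm\dd\Lambda_0,
\]
and let $I=\E[\Delta(Z-m(T))(Z-m(T))']$. The first two are finite because
$\theta\e^{-\theta\Lambda_0(t)}$ is bounded. The finite measure
$\Gamma(J)=\E[|Z|^2\Delta\one\{T\in J\}]$ on $(0,\tau)$ satisfies
$\int_J|m|^2\Phi\dd\Lambda_0\le\Gamma(J)$. Therefore $I$ is finite and, by the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:A}
\Bigl(\int_J|f|\,|m|\dd\Lambda_0\Bigr)^2\le\Gamma(J)\int_Jf^2\dd v .
\end{equation}
The remainder $R_n$ in the linear representation is defined by
\begin{equation}\label{eq:rep}
\Lambda_n-\Lambda_0=\bar W-(\hb-\beta_0)'A_0+R_n,\qquad
\bar W(t)=\frac1n\sum_{i=1}^n\Bigl\{\frac{N_i(t)}{\Phi(T_i)}-\theta_i\,v(T_i\wedge t)\Bigr\}.
\end{equation}
This is the representation of Lopuha\"a and Nane (2013). Their Theorem~1 prints a plus sign before
the second term; the minus sign is the one given by the Taylor expansion in their proof. We write $B$
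for a standard Brownian motion and $\zeta$ for an independent $N(0,I^{-1})$ vector.

Let $L=\Lambda_0(\tau-)$. The rate $r_n$ is defined as the unique positive solution $r$ of
\begin{align}
nr^2&=\int_{\{\Lambda_0\le L-r\}}\frac{\mathrm{d}\Lambda_0}{\Phi}, &&\text{if }L<\infty,\label{eq:r1}\\
1&=\int_0^\tau\exp\Bigl\{-r^2\,\frac{1+n\Phi}{S_0^2}\Bigr\}\dd\Lambda_0, &&\text{if }L=\infty.\label{eq:r2}
\end{align}
Existence and uniqueness follow from continuity and monotonicity in $r$. In the first case follow-up
ends while survival is still possible, as in assumption (A1) of Lopuha\"a and Nane (2013). In the
second case the whole survival distribution is identified.

The estimators are equivariant under the time change $x=\Lambda_0(t)$. \emph{In all lemmas and proofs
we therefore take $\Lambda_0(x)=x$ and $\tau=L$.} Given $(C,Z)$, the survival time is then exponential
with rate $\theta$. Let $\F_x$ be generated by all $(C_i,Z_i)$ and by the $N_i$ up to time $x$. The
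processes $\MM_i(x)=N_i(x)-\int_0^x\theta_iY_i\dd u$ are orthogonal martingales with predictable
variation $\int_0^x\theta_iY_i\dd u$, and we put $\MM=\sum_i\MM_i$. The process $w$ is predictable and
$N$ has intensity $1/w$. In particular,
\begin{equation}\label{eq:L1}
\E\int Hw\dd N\le\E\int H\dd u\qquad\text{for predictable }H\ge0 .
\end{equation}
Integrals from $x$ to $y$ are over $(x,y]$. Define
\[
W(x)=\int_0^xw\dd N-x,\qquad
D(x,y)=\sup_{x\le u\le y}|W(u)-W(x)|+\Bigl(\int_x^yw^2\dd N\Bigr)^{1/2}.
\]
Then $D$ is subadditive over adjacent intervals, and $D(x,y)\le\int_x^y(2w\dd N+\mathrm{d}u)$.

We use Doob's and Lenglart's inequalities and Rebolledo's central limit theorem (Andersen et al.,
1993, Chapter~II). We also use Bernstein's inequality: a martingale that starts at zero, has jumps
bounded by $K$ and has predictable variation at most $s^2$ leaves $[-a,a]$ with probability at most
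$2\exp\{-a^2/(2s^2+2Ka)\}$ (van de Geer, 1995, Lemma~2.1). Finally, random variables $\eps_{n,M}$ are
called \emph{negligible} if $\lim_{M\uparrow L}\limsup_n\PP(|\eps_{n,M}|>\eta)=0$ for all $\eta>0$.
When $L=\infty$, $M$ runs through the integers.

\head{3. RATE OF CONVERGENCE}

We begin with the lower bound for the weight of the risk set that was announced in the introduction.

\begin{lemma}\label{lem:risk}
For $x\ge0$ and $a>0$ with $x+a<L$,
\[
\E[w(x)\wedge a]\le\frac2{n\Phi(x+a)},\qquad
\PP\Bigl(w(x)>\frac2{n\Phi(x+a)}\Bigr)\le\e^{-an\Phi(x+a)/8}.
\]
\end{lemma}

\begin{proof}
The variable $\Sigma=\sum_i(a\theta_i\wedge1)Y_i(x)$ is a sum of independent terms in $[0,1]$, and
$\Sigma\le a/w(x)$. We have $\PP(T\ge x+a\mid Z)\le\e^{-a\theta}\PP(T\ge x\mid Z)$ and
$a\theta\e^{-a\theta}\le a\theta\wedge1$. Hence $\E\Sigma\ge an\Phi(x+a)$. The second claim now
follows from Chernoff's bound $\PP(\Sigma<\E\Sigma/2)\le\e^{-\E\Sigma/8}$. For the first, note that
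$w(x)\wedge a\le2a/(1+\Sigma)$. Since $u^y\le1-(1-u)y$ for $u,y\in[0,1]$,
\[
\E\frac1{1+\Sigma}=\int_0^1\E u^\Sigma\dd u\le\int_0^1\e^{-(1-u)\E\Sigma}\dd u\le\frac1{\E\Sigma}.
\qedhere
\]
\end{proof}

The next two lemmas bound the fluctuations of $W$ from above and from below. Put
$\psi_n(x)=\e^{2x}(1+n\Phi(x))$ and $c_0=\e^{-4}/8$.

\begin{lemma}\label{lem:upper}
(i) For $0\le x<y\le L$ with $y<\infty$, $\ \E D(x,y)\le14\sqrt{(v(y)-v(x))/n}$.

(ii) If $L=\infty$, then for all integers $M\ge0$ and all $\eps,K>0$,
\[
\PP\Bigl(\sup_{x\ge M}\e^{-x}D(M,x)>(9+K)\eps\Bigr)
\le4\int_M^\infty\e^{-c_0\eps^2\psi_n(x)}\dd x+\frac9K .
\]
\end{lemma}

\begin{proof}
(i) Let $s^2=(v(y)-v(x))/n$, which we may assume finite. By \eqref{eq:L1}, an interval of length at
most $s$ contributes at most $3s$ to $\E D$. It remains to treat $(x,y-s]$, if this interval is
nonempty. Lemma~\ref{lem:risk} gives
\[
\E\int_x^{y-s}(w\wedge s)\dd u\le\int_x^{y-s}\frac{2\dd u}{n\Phi(u+s)}\le2s^2 .
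\]
Split $\mathrm{d}W$ according to whether $w\le s$ or $w>s$. The first part is the martingale
$\int w\one\{w\le s\}\dd\MM$, whose expected quadratic variation is at most $2s^2$. By Doob's
inequality it contributes at most $3\sqrt2\,s$. By \eqref{eq:L1}, the second part contributes at most
$3\int_x^{y-s}\PP(w>s)\dd u\le6s$. The total is less than $14s$.

(ii) We first show that, for integers $k\ge1$ and $0<a\le1$,
\begin{equation}\label{eq:block}
\PP\bigl(D(k-1,k)>2a\bigr)\le3\exp\{-a^2n\Phi(k+1)/8\}.
\end{equation}
Let $\omega=2/(n\Phi(k+1))$. We may assume $2\omega\le a^2$, since otherwise the right side exceeds
one. By Lemma~\ref{lem:risk}, $\PP(w(k)>\omega)\le\e^{-1/(4\omega)}$. On $[k-1,k]$, the martingale
$\int_{k-1}^{\cdot}w\one\{w\le\omega\}\dd\MM$ has jumps and predictable variation at most $\omega$. So
it leaves $[-a,a]$ with probability at most $2\e^{-a^2/(4\omega)}$. Outside these two events,
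$|W-W(k-1)|\le a$ on $[k-1,k]$ and $\int_{k-1}^kw^2\dd N\le\omega(1+a)\le a^2$. This proves
\eqref{eq:block}.

Let $l$ be the larger of $M$ and $\lfloor\log(1/\eps)\rfloor$. Apply \eqref{eq:block} with
$a=\eps\e^k$ for $M<k\le l$. For $x\in[k+1,k+2]$ we have
$a^2n\Phi(k+1)\ge\e^{-4}\eps^2\psi_n(x)-1$. Hence the exceptional probabilities add up to at most
$4\int_M^\infty\e^{-c_0\eps^2\psi_n}\dd x$. If no exceptional event occurs, summing a geometric series
gives $\e^{-x}D(M,x\wedge l)\le9\eps$ for all $x\ge M$. Finally,
\[
\E\sup_{x\ge l}\e^{-x}D(l,x)\le\E\int_l^\infty\e^{-u}(2w\dd N+\mathrm{d}u)\le3\e^{-l}\le9\eps,
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $a>0$, $0\le x<y$ and $y+2a<L$. Let $\Omega=\Omega(x,y,a)$ be the event that
$|W(u)-W(u')|\le a$ for all $u,u'\in[x,y+2a]$.

(i) $\PP(\Omega)\le2a\sqrt{n/(v(y)-v(x))}$.

(ii) If $y=x+1$ and $t\ge1$, then $\PP(\Omega\mid\F_x)\le1-\frac12\e^{-8t}$ on $\{w(x)\ge a^2/t\}$.
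\end{lemma}

\begin{proof}
Between jumps, $W$ has slope $-1$. On $\Omega$ it must therefore jump in $(y,y+2a]$, and the jump has
size at most $a$. Since $w$ is nondecreasing, $w(y)\le a$ on $\Omega$. Let
$U=\int_x^{\cdot}w\one\{w\le a\}\dd\MM$, and let $\sigma$ be the minimum of $y$ and the first time
that $|U|>a$. Then $|U|\le2a$ on $[x,\sigma]$. On $\Omega$ we have $U=W-W(x)$ on $[x,y]$ and
$\sigma=y$.

(i) Optional stopping gives $\E[\one_\Omega\int_x^yw\dd u]\le\E U(\sigma)^2\le4a^2$. As
$\E[1/w]=n\Phi$, the Cauchy--Schwarz inequality yields
\[
\PP(\Omega)\int_x^y\frac{\mathrm{d}u}{\Phi}
\le\Bigl(\E\Bigl[\one_\Omega\int_x^yw\dd u\Bigr]\Bigr)^{1/2}
\Bigl(\E\int_x^y\frac{\mathrm{d}u}{w\Phi^2}\Bigr)^{1/2}
\le2a\sqrt{n(v(y)-v(x))}.
\]

(ii) Let $\lambda=4t/a$. Stopped at $\sigma$, the local martingale
\[
\exp\Bigl\{\lambda U-\int_x^{\cdot}\frac{\e^{\lambda w}-1-\lambda w}{w}\one\{w\le a\}\dd u\Bigr\}
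\]
is bounded by $\e^{8t}$, so its value at $\sigma$ has conditional mean one. On
$\Omega\cap\{w(x)\ge a^2/t\}$ the integrand is at least $\lambda^2w/2\ge8t$, so that this value is at
most $\e^{4t-8t}\le\frac12$. Hence $1\le\frac12+\e^{8t}\,\PP(\Omega^c\mid\F_x)$.
\end{proof}

We now turn to the effect of estimating $\beta_0$. Write $b_n=\hb-\beta_0$ and
$\delta_n=\max_i|b_n'Z_i|$, so that $\e^{-\delta_n}w\le\hw\le\e^{\delta_n}w$. Part (ii) of the next
lemma is classical under other moment conditions, and we include the proof under (B2).

\begin{lemma}\label{lem:beta}
(i) The matrix $I$ is nonsingular, $b_n=O_p(n^{-1/2})$ and $\delta_n=o_p(1)$. There are random
variables $\kappa_n(x)$, nonincreasing in $x$, such that $\kappa_n(0)=O_p(1)$, $\kappa_n(M)$ is
negligible, and on $\{\delta_n\le\frac12\}$, for all $f\ge0$,
\begin{equation}\label{eq:beta}
\int_x^Lf\,|\hw-w|\dd N\le\kappa_n(x)\Bigl(\int_x^Lf^2w^2\dd N\Bigr)^{1/2}.
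\end{equation}

(ii) For $M<L$, $\sup_{x\le M}|R_n(x)|=o_p(n^{-1/2})$, and $\sqrt n(\bar W,b_n)$ converges weakly to
$(B\circ v,\zeta)$ in $\ell^\infty[0,M]\times\mathbb{R}^p$.
\end{lemma}

\begin{proof}
Let $\Phi_n=1/(nw)$. Let $m_n(u)$, $V_n(u)$ and $q_n(u)$ be the mean of $Z_i$, the covariance matrix
of $Z_i$ and the mean of $|Z_i|^2$ under the weights $w(u)\theta_iY_i(u)$, all set to zero when the
risk set is empty. For every Borel set $J$,
\begin{equation}\label{eq:q}
\frac1n\,\E\int_Jq_n\dd N=\E\int_Jq_n\Phi_n\dd u=\Gamma(J).
\end{equation}
For $0<\eta<M<L$, the variable $(1+|Z|^2)\theta\one\{T\ge\eta\}$ is integrable. By the
Glivenko--Cantelli theorem, $\Phi_n$, $m_n$, $V_n$ and $q_n$ converge uniformly on $[\eta,M]$ to
bounded limits $\Phi$, $m$, $V$ and $q$, and $I=\int V\Phi\dd u$. The matrix $V(u)$ is the covariance
of $Z$ under a law equivalent to that of $Z$ given $C\ge u$. By (B2) and $C>0$ it is nonsingular for
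small $u$, and hence so is $I$.

(i) The score at $\beta_0$ is $U_n=\sum_i\int(Z_i-m_n)\dd\MM_i$, and $\E|U_n|^2\le n\E|Z|^2$. It
differs from $\sum_i\int(Z_i-m)\dd\MM_i$ by a martingale whose predictable variation has trace
$n\int|m_n-m|^2\Phi_n\dd u$. The integral over $[\eta,M]$ tends to zero, and the rest has mean at most
$4\Gamma([\eta,M]^c)$. By Lenglart's inequality the difference is $o_p(\sqrt n)$. The same splitting
and \eqref{eq:q} give $n^{-1}\int V_n\dd N\to I$ in probability.

The log partial likelihood $\ell_n$ is concave, with Hessian $-\int V_n\dd N$ at $\beta_0$. Passing
from $\beta_0$ to $\beta_0+b$ changes the weights by factors between $\e^{-2\delta}$ and
$\e^{2\delta}$, where $\delta=\max_i|b'Z_i|$. A variance is a minimal mean squared deviation, so the
Hessian changes, as a quadratic form, by at most the same factors. Since
$\max_i|Z_i|=o_p(\sqrt n)$, we obtain for each fixed $b$
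\[
\ell_n(\beta_0+b/\sqrt n)-\ell_n(\beta_0)=b'U_n/\sqrt n-\tfrac12b'Ib+o_p(1).
\]
For concave functions, such an expansion implies that the maximizer is $I^{-1}U_n/\sqrt n+o_p(1)$
(Hjort and Pollard, 1993, Basic Corollary). Thus
\begin{equation}\label{eq:betalin}
\sqrt n\,b_n=I^{-1}n^{-1/2}\sum_i\int(Z_i-m)\dd\MM_i+o_p(1),
\end{equation}
and $\delta_n=o_p(1)$. The ratio $w/\hw$ is the weighted mean of $\e^{b_n'Z_i}$. On
$\{\delta_n\le\frac12\}$ this gives
\begin{equation}\label{eq:ratio}
|\hw/w-1|\le3|b_n|\sqrt{q_n},\qquad \hw/w-1=-b_n'm_n+O(|b_n|^2q_n).
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:beta} holds with
$\kappa_n(x)=3|b_n|(\int_x^Lq_n\dd N)^{1/2}$. The properties of $\kappa_n$ follow from \eqref{eq:q}.

(ii) We have $\bar W=\int(n\Phi)^{-1}\dd\MM$. On $\{w(M)<\infty\}$, the process $\sqrt n(W-\bar W)$
coincides on $[0,M]$ with a local martingale whose predictable variation is
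$\int_0^M(\Phi_n^{-1}-\Phi^{-1})^2\Phi_n\dd u$. The part over $[\eta,M]$ tends to zero. The part over
$[0,\eta]$ is at most $\eta/\Phi_n(M)+\int_0^\eta\Phi_n\Phi^{-2}\dd u$, and the last term has mean
$v(\eta)$. Hence $W-\bar W=o_p(n^{-1/2})$ uniformly on $[0,M]$.

Next, by \eqref{eq:ratio} and the Glivenko--Cantelli theorem,
\[
\int_\eta^x(\hw-w)\dd N=-b_n'\{A_0(x)-A_0(\eta)\}+o_p(n^{-1/2})
\]
uniformly in $x\in[\eta,M]$. By \eqref{eq:beta}, Lemma~\ref{lem:upper}(i) and \eqref{eq:A}, the
interval $[0,\eta]$ would add at most $\sqrt{v(\eta)}\,O_p(n^{-1/2})$ to either side. Letting
$\eta\downarrow0$ proves the claim about $R_n$. Finally, $\sqrt n\bar W$ has uniformly vanishing jumps
and predictable variation $\int\Phi_n\Phi^{-2}\dd u\to v$, so Rebolledo's theorem applies. Joint
convergence and independence follow from \eqref{eq:betalin} and the multivariate central limit theorem,
because $\E[(Z_1-m(u))\theta_1Y_1(u)]=0$.
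\end{proof}

The last two lemmas of this section are deterministic.

\begin{lemma}\label{lem:det}
(i) Let $\eps=\sup_{M\le x<L}\e^{-x}|\Lambda_n(x)-x|$. If $M=0$ or $\eps\le\e^{-M}$, then
$|S_n-S_0|\le\e\eps$ on $[M,L)$.

(ii) The difference $S_n(x)-\tilde S_n(x)$ is nonnegative, and it is at most twice the largest jump
on $[0,x]$ of either function. In particular,
$\frac15\|S_n-S_0\|\le\|\tilde S_n-S_0\|\le5\|S_n-S_0\|$.
\end{lemma}

\begin{proof}
(i) The case $M=0$, $\eps>1$ is trivial. Where $\e^{-x}\ge\eps$ we have $|\Lambda_n(x)-x|\le1$, and
so $|S_n-S_0|\le(\e-1)\eps$. Beyond $\log(1/\eps)$, both functions lie in $[0,\e\eps]$ by
monotonicity.

(ii) Let $y_1,y_2,\ldots$ be the successive jumps of $\Lambda_n$ on $[0,x]$, and put
$s_k=\e^{-y_k}$ and $\tilde s_k=(1-y_k)_+$. Then
$0\le s_k-\tilde s_k\le(y_k\wedge1)^2/2\le2(1-s_k)^2$. By telescoping,
\[
0\le S_n(x)-\tilde S_n(x)
\le2\sum_k\Bigl[(1-s_k)\prod_{l<k}\tilde s_l\Bigr]\Bigl[(1-s_k)\prod_{l>k}s_l\Bigr].
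\]
The first bracket is at most the $k$th jump of either function, and the second brackets add up to at
most one. As $S_0$ is continuous, no jump of an estimator exceeds twice its distance to $S_0$.
\end{proof}

When $L=\infty$, define
\[
\mathcal J(c)=\int_0^\tau\exp\{-c\,\Phi/S_0^2\}\dd\Lambda_0,\qquad c>0 .
\]

\begin{lemma}\label{lem:r}
(i) The sequence $r_n$ tends to zero and $\sqrt n\,r_n$ is nondecreasing. The latter is bounded if
and only if $v(L)<\infty$ when $L<\infty$, and if and only if $\mathcal J(c)<\infty$ for some $c$
when $L=\infty$.

(ii) Let $L=\infty$ and $c_1=\e^{-4}\log2$. Then $r_n^2\psi_n\ge c_1$ and
$\int_0^\infty\e^{-tr_n^2\psi_n}\dd x\le\e^{-c_1(t-1)}$ for $t\ge1$.

(iii) Let $L=\infty$. For each $n$ there are $j\ge1$ and points $x_1,\ldots,x_j$ with
$x_{i+1}\ge x_i+2$, such that $\rho_i=r_n\e^{x_i}$ satisfies $\rho_i\le3$ and
$\rho_i^2\,n\Phi(x_i)\le6\log(\e j)$.
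\end{lemma}

\begin{proof}
(i) If $L<\infty$, then $r_n\downarrow0$ and $nr_n^2=v(L-r_n)\uparrow v(L)$. If $L=\infty$, then
$r_n\to0$ by dominated convergence, and $c=nr_n^2$ solves
$\int\exp\{-c\,\e^{2x}(n^{-1}+\Phi)\}\dd x=1$. So $nr_n^2$ is nondecreasing, and it is at most $c$
for all $n$ if and only if $\mathcal J(c)\le1$. If $\mathcal J$ is finite somewhere, it tends to zero
at infinity.

(ii) Let $f=r_n^2\psi_n$, so that $\int\e^{-f}\dd x=1$. Since $\Phi$ is nonincreasing,
$f\le\e^4f(x)$ on $[x,x+2]$. Hence $2\exp\{-\e^4f(x)\}\le1$, that is, $f(x)\ge c_1$. It follows that
$\e^{-tf}\le\e^{-c_1(t-1)}\e^{-f}$.

(iii) Since $\int_0^\infty\mathrm{Leb}\{f\le t\}\,\e^{-t}\dd t=1$, there is a $t>0$ with
$\mathrm{Leb}\{f\le t\}\ge\e^{t/2}/2$. This set is bounded. Let $x_1<\cdots<x_k$ be a maximal subset
of it with gaps of at least $2$. Then $4k\ge\e^{t/2}/2$. Keep the first $j=\lceil k/2\rceil$ points.
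We have $t\le2\log(16j)\le6\log(\e j)$, and for $i\le j$,
\[
\rho_i^2\,n\Phi(x_i)\le f(x_i)\le t,\qquad \rho_i^2\le\e^{-4(k-j)}f(x_k)\le\e^{-4(j-1)}t\le6 .
\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:rate}
Assume (B1) and (B2), and let $r_n$ be defined by \eqref{eq:r1} or \eqref{eq:r2}. Then $r_n\to0$ and
\[
\lim_{K\to\infty}\ \liminf_{n\to\infty}\
\PP\Bigl(\frac{r_n}K\le\sup_{0\le t<\tau}|S_n(t)-S_0(t)|\le Kr_n\Bigr)=1 .
\]
The same holds with $\tilde S_n-S_0$ or $S_0(\Lambda_n-\Lambda_0)$ in place of $S_n-S_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:det}, it suffices to prove the upper bound for $S_0(\Lambda_n-\Lambda_0)$ and the
lower bound for $S_n-S_0$.

Let $D^*=\sup_{x<L}\e^{-x}D(0,x)$. If $L<\infty$, Lemma~\ref{lem:upper}(i) on $[0,L-r_n]$ and
\eqref{eq:L1} on $[L-r_n,L]$ give $\E D^*\le17r_n$. If $L=\infty$, Lemma~\ref{lem:upper}(ii) with
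$\eps=Kr_n$ and Lemma~\ref{lem:r}(ii) give, for $c_0K^2\ge1$,
\begin{equation}\label{eq:Dstar}
\PP\bigl(D^*>(9+K)Kr_n\bigr)\le4\e^{-c_1(c_0K^2-1)}+9/K .
\end{equation}
In both cases $D^*=O_p(r_n)$. By \eqref{eq:beta}, on $\{\delta_n\le\frac12\}$,
\begin{equation}\label{eq:upper}
\|S_0(\Lambda_n-\Lambda_0)\|\le(1+\kappa_n(0))D^*,
\end{equation}
which proves the upper bound.

For the lower bound, put $\|f\|_n=\sup\{\e^{-x}|f(x)|:x<L,\ r_n\e^x\le23\}$. We claim that
\begin{equation}\label{eq:small}
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \PP(\|W\|_n\le\eta r_n)=0 .
\end{equation}
Let $L<\infty$. For large $n$ and $\eta<\e^{-L}/4$, the event in \eqref{eq:small} is contained in
$\Omega(0,L-r_n,2\e^L\eta r_n)$. By Lemma~\ref{lem:lower}(i) and \eqref{eq:r1}, its probability is at
most $4\e^L\eta$.

Let $L=\infty$ and $\eta\le1/90$. Take the points of Lemma~\ref{lem:r}(iii), and put
$a_i=15\eta\rho_i\le\frac12$. Then $a_i^2n\Phi(x_i)\le1350\eta^2\log(\e j)$. The event in
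\eqref{eq:small} is contained in each $\Omega_i=\Omega(x_i,x_i+1,a_i)$, and
$\Omega_i\in\F_{x_i+2}$. Since $v(x_1+1)-v(x_1)\ge1/\Phi(x_1)$, Lemma~\ref{lem:lower}(i) gives
\begin{equation}\label{eq:few}
\PP(\Omega_1)\le74\eta\sqrt{\log(\e j)} .
\end{equation}
If $j\ge\e^{16}$, let $t=(\log j)/16$ and $G_i=\{w(x_i)\ge a_i^2/t\}$. Markov's inequality for
$1/w(x_i)$ gives $\PP(G_i^c)\le a_i^2n\Phi(x_i)/t\le K_0\eta^2$, with $K_0$ an absolute constant. So
more than half of the $G_i$ fail with probability at most $2K_0\eta^2$. By Lemma~\ref{lem:lower}(ii)
and successive conditioning,
\[
\E\prod_{i=1}^j\one_{\Omega_i}\bigl(1-\tfrac12j^{-1/2}\bigr)^{-\one_{G_i}}\le1 .
\]
Therefore
\begin{equation}\label{eq:many}
\PP(\Omega_1\cap\cdots\cap\Omega_j)\le2K_0\eta^2+\e^{-\sqrt j/4}.
\end{equation}
For $\eta<\e^{-16}$, use \eqref{eq:few} if $j\le1/\eta$ and \eqref{eq:many} otherwise. This proves
\eqref{eq:small}.

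It remains to account for $\hb$. If $\sqrt n\,r_n$ is bounded, the lower bound follows from
Lemma~\ref{lem:beta}(ii), since $\sqrt n(S_n-S_0)(x)$ has a nondegenerate normal limit for $0<x<L$.
Otherwise $\sqrt n\,r_n\to\infty$. By \eqref{eq:beta}, on $\{\delta_n\le\frac12\}$ and for every
$M<L$,
\[
\sup_{x<L}\e^{-x}\int_0^x|\hw-w|\dd N\le\kappa_n(0)D(0,M)+\kappa_n(M)D^* .
\]
The first term is $O_p(n^{-1/2})$ and $\kappa_n(M)$ is negligible, so the left side is $o_p(r_n)$. If
$\|S_n-S_0\|\le\eta r_n$ with $\eta\le1/46$, taking logarithms gives
$\|\Lambda_n-\Lambda_0\|_n\le2\eta r_n$. Hence $\|W\|_n\le2\eta r_n+o_p(r_n)$, and
\eqref{eq:small} completes the proof.
\end{proof}

To show that $r_n$ cannot be improved, fix $\beta_0$ and the law of $(C,Z)$. Write $\PP_\Lambda$ and
$\Phi_\Lambda$ when the baseline cumulative hazard is $\Lambda$. Let $\CC$ be the class of all
$\Lambda$ that are absolutely continuous with respect to $\Lambda_0$ and satisfy, on $[0,\tau)$,
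\[
\tfrac12\le\mathrm{d}\Lambda/\mathrm{d}\Lambda_0\le2,\qquad|\Lambda-\Lambda_0|\le1,\qquad
\Phi_\Lambda\ge\tfrac12\Phi .
\]
The last condition holds whenever $\Lambda\le\Lambda_0$.

\begin{theorem}\label{th:minimax}
Assume (B1) and (B2). Then
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\Lambda\in\CC}
\PP_\Lambda\bigl(\|S_n-\e^{-\Lambda}\|>Kr_n\bigr)=0 .
\]
Conversely, there is a $c>0$ such that for all large $n$ and every estimator $\check S_n$, even one
that uses $\beta_0$ and the law of $(C,Z)$,
\[
\sup_{\Lambda\in\CC}\PP_\Lambda\bigl(\|\check S_n-\e^{-\Lambda}\|\ge cr_n\bigr)\ge\tfrac14 .
\]
\end{theorem}

\begin{proof}
Let $\Lambda\in\CC$, and let $D^*$ be computed in the model $\Lambda$. Suppose $L<\infty$. In this
model the variance function is at most $4v$, and $[L-r_n,L)$ has $\Lambda$-measure at most $2r_n$.
So $\E_\Lambda D^*\le34r_n$. Suppose $L=\infty$. The integral in \eqref{eq:r2} for the model $\Lambda$
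is at most $2\int\exp\{-r^2\psi_n/(2\e^2)\}\dd x$. By Lemma~\ref{lem:r}(ii), the rate of this model is
at most an absolute constant times $r_n$, and \eqref{eq:Dstar} applies. In view of \eqref{eq:upper},
\eqref{eq:q} and Lemma~\ref{lem:det}(i), the first claim follows once $\sqrt n\,b_n$ is shown to be
tight uniformly over $\CC$.

Choose $u_0<L$ such that $Z$ given $C\ge u_0$ has a nonsingular covariance matrix. Generate the $X_i$
as the times at which $\theta_i\Lambda$ reaches $E_i$, with $E_i$ standard exponential. For
$u\in[u_0/8,u_0]$, the risk set contains $\{i:C_i\ge u_0,\ E_i\ge2\theta_iu_0\}$ and is contained in
$\{i:E_i\ge\theta_iu_0/16\}$. Every subject with $C_i\ge u_0$ and
$\theta_iu_0/4<E_i<\theta_iu_0/2$ is seen to fail in this interval. These three sets do not depend on
$\Lambda$. By the law of large numbers, the smallest eigenvalue of $n^{-1}\int V_n\dd N$ exceeds a
positive constant for all $\Lambda\in\CC$, with probability tending to one. Uniform tightness now
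follows from concavity, from $\E_\Lambda|U_n|^2\le n\E|Z|^2$, and from the comparison of Hessians in
the proof of Lemma~\ref{lem:beta}.

For the converse, let $\Lambda,\Lambda'\in\CC$ have densities $\lambda,\lambda'$. The
Kullback--Leibler divergence between the laws of the sample is
\[
\mathrm{KL}(\Lambda,\Lambda')
=n\int\Bigl(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Bigr)\Phi_\Lambda\dd x
\le n\int(\lambda-\lambda')^2\Phi_\Lambda\dd x .
\]
Suppose $\Lambda^0,\ldots,\Lambda^j\in\CC$ have targets at pairwise distance at least $2\eps$, and
$\mathrm{KL}(\Lambda^i,\Lambda^0)<\frac13\log(\e j)$ for $i\ge1$. Then every estimator has error at
least $\eps$ with probability at least $\frac14$ under one of them. For otherwise there are disjoint
events $H_0,\ldots,H_j$ with $\PP_{\Lambda^i}(H_i)\ge\frac34$. Some $i\ge1$ then has
$\PP_{\Lambda^0}(H_i)\le1/(4j)$, and the data processing inequality gives
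\[
\mathrm{KL}(\Lambda^i,\Lambda^0)\ge\tfrac34\log(4j)-\log2\ge\tfrac13\log(\e j).
\]

Let $L<\infty$, and put $g_0=\min\{1,1/(nr_n\Phi)\}$. If $nr_n\Phi(L-r_n)\ge1$, then
$\int_0^{L-r_n}g_0\dd x=r_n$ by \eqref{eq:r1}. Otherwise $g_0=1$ on $[L-r_n,L)$. In both cases
$\int g_0\dd x\ge r_n$. Hence $g=r_ng_0/(2\int g_0\dd x)$ satisfies $0\le g\le\frac12$,
$\int g\dd x=r_n/2$ and $n\int g^2\Phi\dd x\le\frac14$. Take $j=1$ and $\Lambda^1=\Lambda_0$, and let
$\Lambda^0$ have density $1-g$. It lies in $\CC$ for large $n$, and the two survival functions are at
distance at least $\e^{-L}r_n/2$.

Let $L=\infty$, and take the points of Lemma~\ref{lem:r}(iii). Let $\Lambda^0=\Lambda_0$. Let
$\Lambda^i$ have density $1-\rho_i/7$ on $(x_i,x_i+1]$, density $1+\rho_i/7$ on $(x_i+1,x_i+2]$, and
density $1$ elsewhere. Then $\Lambda^i\in\CC$. The function $\e^{-\Lambda^i}-S_0$ vanishes outside
$(x_i,x_i+2)$ and is at least $r_n/(7\e)$ at $x_i+1$. Beyond $x_i$ we have
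$\Phi_{\Lambda^i}\le\Phi(x_i)$, so
$\mathrm{KL}(\Lambda^i,\Lambda^0)\le\frac{12}{49}\log(\e j)$. This proves the theorem.
\end{proof}

We give two examples. Suppose first that $\tau$ and $L$ are finite, that the baseline hazard is
bounded away from zero and infinity near $\tau$, and that $C$ is independent of $Z$ with
$\PP(C\ge\tau-u)\asymp u^\gamma$ as $u\downarrow0$. Then \eqref{eq:r1} gives
\[
r_n\asymp n^{-1/2}\quad(\gamma<1),\qquad r_n\asymp\sqrt{(\log n)/n}\quad(\gamma=1),\qquad
r_n\asymp n^{-1/(1+\gamma)}\quad(\gamma>1).
\]
A trial with uniform accrual and a fixed closing date has $\gamma=1$. So the rate $n^{-1/2}$ already
fails in this standard design.

Next, let $L=\infty$, and let $C$ be independent of $Z$ with $\PP(C>t)=S_0(t)^\gamma$, $\gamma\ge0$.
Let $\theta_*$ be the essential infimum of $\theta$, and put $a=\theta_*+\gamma$. Then
$\Phi=S_0^{a+o(1)}$ near $\tau$, so the rate is $n^{-1/2}$ if $a<2$ and slower if $a>2$. If
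$\PP(\theta=\theta_*)>0$, then $\Phi\asymp S_0^a$ near $\tau$, and \eqref{eq:r2} gives
\[
r_n\asymp n^{-1/2}\quad(a<2),\qquad r_n\asymp\sqrt{(\log\log n)/n}\quad(a=2),\qquad
r_n\asymp n^{-1/a}\quad(a>2).
\]
Recall that $\theta$ is the risk relative to the subject whose curve is estimated. Without censoring,
the Cox model can thus be extrapolated at rate $n^{-1/2}$ to any subject whose hazard exceeds half the
lowest hazard in the population. Below one half, no estimator has this rate uniformly over $\CC$.

\head{4. ASYMPTOTIC REPRESENTATION}

The linear term in \eqref{eq:rep} obeys the same upper bounds as $W$.

\begin{lemma}\label{lem:lin}
Lemma~\ref{lem:upper} remains true if $D(x,y)$ is replaced by
$\bar D(x,y)=\sup_{x\le u\le y}|\bar W(u)-\bar W(x)|$.
\end{lemma}

\begin{proof}
Part (i) is Doob's inequality. The expected total variation measure of $\bar W$ is at most twice
Lebesgue measure, so for part (ii) it suffices to verify \eqref{eq:block}. Let $\phi=\Phi(k)$, and
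write $\int_{k-1}^k\Phi^{-1}\dd\MM_1=\xi_1-\xi_2$, where
\[
\xi_1=\int_{k-1}^k\frac{\mathrm{d}N_1}{\Phi},\qquad \xi_2=\int_{k-1}^k\frac{\theta_1Y_1}{\Phi}\dd u .
\]
Both have mean one. As $\xi_1\le1/\phi$, we have $\E\xi_1^j\le\phi^{1-j}$. Given $\F_u$, the variable
$\int_u^k\theta_1Y_1\dd s$ is dominated by a standard exponential one. Hence
\[
\E\xi_2^j=j\,\E\int_{k-1}^k\Bigl(\int_u^k\frac{\theta_1Y_1}\Phi\dd s\Bigr)^{j-1}
\frac{\theta_1Y_1(u)}{\Phi(u)}\dd u\le j!\,\phi^{1-j}.
\]
It follows that $\E\e^{t(\xi_1-\xi_2)}\le\e^{4t^2/\phi}$ for $|t|\le\phi/2$. Doob's inequality with
$t=\pm a\phi/4$ gives $\PP(\bar D(k-1,k)>2a)\le2\e^{-a^2n\phi/4}$, which implies \eqref{eq:block}.
\end{proof}

\begin{theorem}\label{th:rep}
Assume (B1) and (B2).

(i) If $L<\infty$, then $\|S_n-S_0\|=O_p(n^{-1/2})$ if and only if $v(\tau)<\infty$. The same
condition is necessary and sufficient for weak convergence of $\sqrt n(S_n-S_0)$ in
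$\ell^\infty[0,\tau)$.

(ii) If $L=\infty$, then $\|S_n-S_0\|=O_p(n^{-1/2})$ if and only if $\mathcal J(c)<\infty$ for some
$c>0$. The process $\sqrt n(S_n-S_0)$ converges weakly in $\ell^\infty[0,\tau)$ if and only if
$\mathcal J(c)<\infty$ for all $c>0$.

(iii) Whenever weak convergence holds, the limit is $-S_0\,(B\circ v-\zeta'A_0)$, the remainder in
\eqref{eq:rep} satisfies $\|S_0R_n\|=o_p(n^{-1/2})$, and
\[
\bigl\|S_n-S_0+S_0\{\bar W-(\hb-\beta_0)'A_0\}\bigr\|=o_p(n^{-1/2}).
\]
All statements also hold for $\tilde S_n$.
\end{theorem}

\begin{proof}
The statements about the rate follow from Theorem~\ref{th:rate} and Lemma~\ref{lem:r}(i).

Assume the stated condition for weak convergence. Then
\begin{equation}\label{eq:negl}
\sqrt n\sup_{M\le x<L}\e^{-x}\{D(M,x)+\bar D(M,x)\}\quad\text{is negligible}.
\end{equation}
If $L<\infty$, this follows from Lemma~\ref{lem:upper}(i) and Lemma~\ref{lem:lin}. If $L=\infty$, use
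part (ii) with $\eps=\eta/\sqrt n$ and $K=\eta^{-1/2}$. The integral there is at most
$\int_M^\infty\exp\{-c_0\eta^2\e^{2x}\Phi\}\dd x$, so it suffices to let $M\to\infty$ and then
$\eta\downarrow0$.

The function $\e^{-2x}v(x)$ is bounded. For $L=\infty$, this follows by letting $n\to\infty$ in
$r_n^2\psi_n\ge c_1$, which shows that $\e^{2x}\Phi(x)$ is bounded away from zero. By \eqref{eq:A},
$\sup_{x\ge M}\e^{-x}|A_0(x)-A_0(M)|\to0$ as $M\uparrow L$. Together with \eqref{eq:negl} and
\eqref{eq:beta}, this shows that $\sqrt n\sup_{x\ge M}\e^{-x}|R_n(x)-R_n(M)|$ is negligible.
Lemma~\ref{lem:beta}(ii) now gives $\|S_0R_n\|=o_p(n^{-1/2})$.

Let $\Xi_n=\sqrt nS_0(\Lambda_n-\Lambda_0)$ and
$\Xi_n^M(x)=\sqrt n\,\e^{-x}(\Lambda_n-\Lambda_0)(x\wedge M)$. By Lemma~\ref{lem:beta}(ii), $\Xi_n^M$
converges weakly to a tight limit with continuous paths. By \eqref{eq:negl} and \eqref{eq:beta},
$\|\Xi_n-\Xi_n^M\|$ is negligible. So $\Xi_n$ converges weakly to $S_0(B\circ v-\zeta'A_0)$, and its
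largest jump is $o_p(1)$. We claim that
\begin{equation}\label{eq:taylor}
\|\sqrt n(S_n-S_0)+\Xi_n\|=o_p(1).
\end{equation}
On bounded intervals this is a Taylor expansion, which settles the case $L<\infty$. If $L=\infty$ and
$M'>M$, then
\[
\sup_{x\ge M'}|\Xi_n(x)|\le\|\Xi_n-\Xi_n^M\|+\e^{M-M'}|\Xi_n(M)| .
\]
Hence $\sup_{x\ge M}|\Xi_n(x)|$ is negligible. By Lemma~\ref{lem:det}(i), so is
$\sqrt n\sup_{x\ge M}|S_n-S_0|$. This proves \eqref{eq:taylor}, and with it sufficiency and (iii).
The largest jump of $S_n$ is $o_p(n^{-1/2})$ by \eqref{eq:taylor}, so Lemma~\ref{lem:det}(ii)
transfers these conclusions to $\tilde S_n$.

Conversely, suppose that $\sqrt n(S_n-S_0)$ or $\sqrt n(\tilde S_n-S_0)$ converges weakly. Then its
norm is $O_p(1)$, which settles the case $L<\infty$. Let $L=\infty$. By Lemmas~\ref{lem:beta}(ii)
and~\ref{lem:det}(ii), the limit has the finite dimensional distributions of
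$-S_0(B\circ v-\zeta'A_0)$. The processes lie in the closed set of functions that have a limit at
infinity. Therefore $\e^{-k}\{B(v(k))-\zeta'A_0(k)\}$ converges almost surely as $k\to\infty$. The
same holds with $-\zeta$ in place of $\zeta$, so $\e^{-k}B(v(k))$ converges almost surely. Hence so do
the variables
\[
g_k=\e^{-k}\{B(v(k))-B(v(k-1))\}.
\]
They are independent and symmetric, so their limit is zero. By the Borel--Cantelli lemma,
$\sum_k\PP(|g_k|>\eps)<\infty$ for all $\eps>0$. The variance of $g_k$ is at least
$\e^{-2k}/\Phi(k-1)$, and the standard normal tail at $t$ is at least a constant times $\e^{-t^2}$.
Thus $\sum_k\exp\{-\eps^2\e^{2k}\Phi(k-1)\}<\infty$. Since
$\e^{2k}\Phi(k-1)\le\e^4\e^{2x}\Phi(x)$ for $x\in[k-2,k-1]$, we conclude that
$\mathcal J(\e^4\eps^2)<\infty$.
\end{proof}

Without covariates, Gill's condition reads $\int S_0^2\Phi^{-1}\dd\Lambda_0<\infty$. For $L<\infty$
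it is the condition in (i). For $L=\infty$ it implies the conditions in (ii), since
$\e^{-cy}\le1/(cy)$, but it is not necessary. Take $S_0(t)=\e^{-t}$ and gamma distributed censoring
with $\PP(C>t)=(1+t)\e^{-t}$. Then $\Phi/S_0^2=1+t$, so Gill's integral diverges, while the
Kaplan--Meier process converges weakly on $[0,\infty)$. If instead $\Phi/S_0^2\asymp\log t$ for large
$t$, the error is of order $n^{-1/2}$ but there is no weak limit.

The conditions of Theorem~\ref{th:rep} concern a part of the distribution on which there are few
data. With a weight of the type used by Hall and Wellner (1980), no such condition is needed. Let
\[
v_n(t)=n\int_{[0,t)}\hw^2\dd N+n\,\hw(t)^2 .
\]
This is the usual estimator of $v(t)$, computed as if a failure occurred at $t$.

\begin{theorem}\label{th:band}
Assume (B1) and (B2), and let $T_{(n)}=\max_iT_i$. Then
\[
\sup_{t\le T_{(n)},\ t<\tau}\frac{\sqrt n\,|\Lambda_n(t)-\Lambda_0(t)|}{1+v_n(t)}
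\ \longrightarrow\ \sup_{t<\tau}\frac{|B(v(t))-\zeta'A_0(t)|}{1+v(t)}
\qquad\text{in distribution}.
\]
\end{theorem}

\begin{proof}
Let $v_n^0$ be defined as $v_n$, with $w$ in place of $\hw$. It is predictable and nondecreasing, and
$v_n/v_n^0$ lies between $\e^{-2\delta_n}$ and $\e^{2\delta_n}$. On $[0,M]$, the function
$nw=1/\Phi_n$ is bounded by $1/\Phi_n(M)$, and it converges uniformly to $1/\Phi$ on each $[\eta,M]$.
So $v_n^0\to v$ uniformly on $[0,M]$ in probability. By Lemma~\ref{lem:beta}(ii), the theorem holds
with both suprema restricted to $[0,M]$. It remains to show that this restriction changes the left
side by a negligible amount.

If $v(L)<\infty$, then $L<\infty$. As $v_n$ is nondecreasing, the change is at most
$\sqrt n(1+\kappa_n(0))D(M,L)$ on $\{\delta_n\le\frac12\}$, and Lemma~\ref{lem:upper}(i) applies.

Let $v(L)=\infty$. We have $n\int_0^xw^2\dd N\le v_n^0(x)$ for all $x$. Hence the martingale
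$\sqrt n\int w\one\{v_n^0\le K\}\dd\MM$ has quadratic variation at most $K$, and it equals
$\sqrt nW$ on $\{v_n^0\le K\}$. Doob's inequality at the levels $2^{l+1}K$ gives
\[
\E\sup_{K<v_n^0<\infty}\frac{nW^2}{(v_n^0)^2}\le\sum_{l\ge0}\frac{4\cdot2^{l+1}K}{(2^lK)^2}=\frac{16}K .
\]
By \eqref{eq:beta}, on the same set $\sqrt n\int_0^x|\hw-w|\dd N\le\kappa_n(0)K^{-1/2}v_n^0(x)$. Now
take $K=v(M)/2$, which tends to infinity as $M\uparrow L$.
\end{proof}

Without covariates, the limit is the supremum of the absolute value of a Brownian bridge over a
subinterval of $[0,1]$. Kolmogorov's critical values then give a band for $\Lambda_0$ that has at
least the nominal asymptotic level up to the last observation. Chen and Ying (1996) showed that the
original Hall--Wellner band for the survival function need not be valid that far. The proof above
relies on the term $n\hw(t)^2$, which accounts for the next jump before it is observed.

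\head{5. MEAN SURVIVAL TIME}

Let $\nu$ be a measure on $[0,\tau)$ without atoms, and consider
\[
\mu=\int_0^\tau S_0\dd\nu,\qquad \hat\mu_n=\int_0^{\hat\tau}\tilde S_n\dd\nu,\qquad
\hat\tau=\sup\{t:\hw(t)\le1\},
\]
with $\sup\emptyset=0$. For Lebesgue measure and $L=\infty$, $\mu$ is the mean survival time. Other
choices of $\nu$ give higher moments or discounted life years. The integration stops when the total
hazard of the risk set falls below that of the subject of interest. Without covariates,
$\hat\tau=T_{(n)}$. Put
\[
h(t)=\int_t^\tau S_0\dd\nu,\qquad\Psi(t)=\E[(\theta\wedge1)\one\{T\ge t\}],
\]
and consider the conditions
\begin{description}
\item (C1) $\int_0^\tau h^2\dd v<\infty$,
\item (C2) $h(t)^2/\Psi(t)\to0$ as $t\uparrow\tau$.
\end{description}
They correspond to the variance and bias conditions of Gill (1983) for the Kaplan--Meier mean.

\begin{theorem}\label{th:mean}
Assume (B1) and (B2), that $\E|Z|^q<\infty$ for some $q>2$, and that $\int S_0^\alpha\dd\nu<\infty$
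for some $\alpha<1$.

(i) If (C1) and (C2) hold, then, with $a_0=\int h\dd A_0$,
\[
\hat\mu_n-\mu=-\int_0^\tau h\dd\bar W+(\hb-\beta_0)'a_0+o_p(n^{-1/2}),
\]
and $\sqrt n(\hat\mu_n-\mu)$ converges in distribution to $N(0,\int h^2\dd v+a_0'I^{-1}a_0)$.

(ii) If (C1) fails, no estimator of $\int\e^{-\Lambda}\dd\nu$ has error $O_p(n^{-1/2})$ uniformly
over $\Lambda\in\CC$. If (C2) fails, the part $h(\hat\tau)$ of $\mu$ that lies beyond $\hat\tau$ is
not $o_p(n^{-1/2})$.
\end{theorem}

\begin{proof}
(i) Let $h_M=h\wedge h(M)$. Lemmas~\ref{lem:beta}(ii) and~\ref{lem:det}(ii) and Fubini's theorem
give, for $M<L$,
\[
\int_0^M(\tilde S_n-S_0)\dd\nu=-\int(h-h_M)\dd(\bar W-b_n'A_0)+o_p(n^{-1/2}).
\]
If $h$ vanishes at some $M<L$, this proves the claim. So let $h>0$ on $[0,L)$. By (C1), (C2) and
dominated convergence,
\[
\chi(M)=2\int h_M^2\dd v+8\,\|h_M^2/\Psi\|\longrightarrow0\qquad\text{as }M\uparrow L .
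\]
By \eqref{eq:A} and the martingale isometry, $\sqrt n\int h_M\dd(\bar W-b_n'A_0)$ is negligible. It
remains to show that $\sqrt n\{\int_M^{\hat\tau}\tilde S_n\dd\nu-h(M)\}$ is negligible.

Choose $x_n$ with $h(x_n)=\eps_n/\sqrt n$, where $\eps_n\to0$ so slowly that
$\eps_n\ge n^{-1/2}$ and $n\Psi(x_n)\to\infty$. This is possible by (C2). Then $x_n\to L$, and
$x_n=O(\log n)$ because $h(x)=O(\e^{-(1-\alpha)x})$. Put $a(u)=4/(n\Psi(u))$. We claim that
\begin{equation}\label{eq:peel}
\PP\bigl(w\le a\text{ on }[0,x_n]\bigr)\to1 .
\end{equation}
For $l\ge0$, let $u_l$ be the largest $u\le x_n$ with $\Psi(u)\ge2^l\Psi(x_n)$, if there is one. By
Chernoff's bound for $\sum_i(\theta_i\wedge1)Y_i(u_l)$, we have $1/w(u_l)\ge n\Psi(u_l)/2$ for all
$l$, except with probability at most $\sum_l\exp\{-2^ln\Psi(x_n)/8\}\to0$. Now \eqref{eq:peel}
follows by monotonicity. Also $\PP(\delta_n\le d_n)\to1$, where $d_n=n^{1/q-1/2}$. We work on the
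intersection of these two events. There, for large $n$, both $w$ and $\hw$ are at most $\frac12$ on
$[0,x_n]$, and $\hat\tau\ge x_n$.

Let $S_n^0$ be defined as $\tilde S_n$, with $w$ in place of $\hw$, and let $s_n=\e^{-d_n}$. The
stochastic exponential $\Pi$ of $-\int s_nw\one\{s_nw\le1\}\dd\MM$ is a nonnegative local martingale,
so $\Pi^*=\sup\Pi=O_p(1)$. On $[0,\hat\tau]$ we have $s_nw\le\hw\le1$, and
$\e^{-s_nx}\Pi(x)$ is the product of $1-s_nw$ over the failure times up to $x$. Hence
\begin{equation}\label{eq:dom}
\max\{\tilde S_n(x),S_n^0(x)\}\le\Pi^*\e^{-(1-d_n)x},\qquad x\le\hat\tau .
\end{equation}
Splitting the integral at $1/d_n$, we obtain
\[
\int_{x_n}^{\hat\tau}\tilde S_n\dd\nu
\le\Pi^*\Bigl\{\e\,h(x_n)+\e^{-(1-\alpha-d_n)/d_n}\int S_0^\alpha\dd\nu\Bigr\}=o_p(n^{-1/2}).
\]
So only $\int_M^{x_n}(\tilde S_n-S_0)\dd\nu$ remains.

Next we show that, for large $n$,
\begin{equation}\label{eq:var}
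n\,\E\int_0^{x_n}h_M^2\,(w\wedge a)\dd u\le\chi(M).
\end{equation}
Put $h_M=0$ on $[L,\infty)$. The integrand is at most
\[
h_M(u+a(u))^2\,\bigl(w(u)\wedge a(u)\bigr)+\bigl\{h_M(u)^2-h_M(u+a(u))^2\bigr\}\,a(u).
\]
As $a$ is nondecreasing, the image of Lebesgue measure under $u\mapsto u+a(u)$ is at most Lebesgue
measure. By Lemma~\ref{lem:risk}, the first term therefore has expected integral at most
$2n^{-1}\int h_M^2\dd v$. By Fubini's theorem, the integral of the second term is at most
$\int a(y\wedge x_n)^2\,(-\mathrm{d}h_M^2(y))$. With $\omega=\|h_M^2/\Psi\|$, we have
$a(y\wedge x_n)\le\min\{1,4\omega/(nh_M(y)^2)\}$. So this integral is at most
\[
\int_0^\infty\min\{1,4\omega/(nt)\}^2\dd t=8\omega/n,
\]
which proves \eqref{eq:var}.

On $[0,x_n]$ the ratio $Q=S_n^0/S_0$ satisfies $\mathrm{d}Q=-Q_-w\dd\MM$. Since $d_nx_n\to0$,
\eqref{eq:dom} gives $Q\le2\Pi^*$ and $\tilde S_n/S_0\le2\Pi^*$ there. By Fubini's theorem,
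\[
\int_M^{x_n}(S_n^0-S_0)\dd\nu=-\int_0^{x_n}\{h_M-h(x_n)\}\,Q_-\,w\one\{w\le a\}\dd\MM .
\]
By Lenglart's inequality and \eqref{eq:var}, $\sqrt n$ times this integral is negligible. Finally,
$\log(1-y)$ has Lipschitz constant $2$ on $[0,\frac12]$, so
$|\tilde S_n-S_n^0|(x)\le4\Pi^*S_0(x)\int_0^x|\hw-w|\dd N$ for $x\le x_n$. By \eqref{eq:beta},
\[
\int_M^{x_n}|\tilde S_n-S_n^0|\dd\nu
\le4\Pi^*\kappa_n(0)\Bigl(\int_0^{x_n}h_M^2w^2\one\{w\le a\}\dd N\Bigr)^{1/2}.
\]
The last integral has mean at most $\chi(M)/n$, by \eqref{eq:L1} and \eqref{eq:var}. This proves the
representation. The limit distribution follows from \eqref{eq:betalin} and the central limit theorem.

(ii) Suppose (C1) fails, so that $\sigma_M^2=\int_0^Mh^2\dd v\to\infty$ as $M\uparrow L$. Let
$g=h\one_{[0,M]}/(2\sqrt n\,\sigma_M\Phi)$. For large $n$, the cumulative hazard $\Lambda$ with
density $1-g$ belongs to $\CC$, and $\mathrm{KL}(\Lambda_0,\Lambda)\le\frac14$. Moreover,
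\[
\int\e^{-\Lambda}\dd\nu-\mu\ge\int gh\dd x=\frac{\sigma_M}{2\sqrt n}.
\]
The testing bound in the proof of Theorem~\ref{th:minimax} gives the first claim.

Suppose (C2) fails, so that $h(u_j)^2\ge c\Psi(u_j)$ for some $c>0$ and $u_j\uparrow L$. Then
$\Psi(u_j)\to0$. Take $n=\lfloor1/(8\Psi(u_j))\rfloor$. By Markov's inequality,
$\sum_i(\theta_i\wedge1)Y_i(u_j)<\frac12$ with probability at least $\frac34$, and then $w(u_j)>2$.
If also $\delta_n\le\frac12$, then $\hat\tau\le u_j$ and $nh(\hat\tau)^2\ge c/16$.
\end{proof}

Suppose that $L=\infty$ and that $h$ changes by at most a bounded factor when $\Lambda_0$ increases
by one. This holds for the mean of the Weibull, lognormal and Pareto distributions. Then (C1) implies
(C2). Indeed, in the time scale of the proofs, $\Phi\le\Psi(x)$ on $[x+1,x+2]$, so that
$h(x+2)^2/\Psi(x)\le\int_{x+1}^{x+2}h^2\dd v$. In this case Theorem~\ref{th:mean} is a dichotomy:
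either $\hat\mu_n$ is asymptotically normal at rate $n^{-1/2}$, or no estimator attains this rate
uniformly over $\CC$.

For an example, take uncensored data, normal covariates with $\beta_0\ne0$, and
$S_0(t)=(1+t)^{-k}$ with $1<k\le2$. Then $\Phi=S_0^{o(1)}$ as $t\to\infty$, and (C1) holds. The
estimated mean is therefore asymptotically normal at rate $n^{-1/2}$, although the survival time has
infinite variance. The subjects with low risk supply the information about the tail.

\head{REFERENCES}

\refitem Akritas, M.~G. (2000). The central limit theorem under censoring. {\it Bernoulli} 6:1109--1120.

\refitem Andersen, P.~K., Borgan, \O., Gill, R.~D., Keiding, N. (1993). {\it Statistical Models Based on
Counting Processes}. New York: Springer.

\refitem Andersen, P.~K., Gill, R.~D. (1982). Cox's regression model for counting processes: a large
sample study. {\it Ann. Statist.} 10:1100--1120.

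\refitem Chen, K., Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator:
strong and weak laws. {\it Ann. Statist.} 25:1050--1087.

\refitem Chen, K., Ying, Z. (1996). A counterexample to a conjecture concerning the Hall--Wellner band.
{\it Ann. Statist.} 24:641--646.

\refitem Cox, D.~R. (1972). Regression models and life-tables (with discussion). {\it J. Roy. Statist.
Soc. Ser. B} 34:187--220.

\refitem Cs\"org\H{o}, S. (1996). Universal Gaussian approximations under random censorship.
{\it Ann. Statist.} 24:2744--2778.

\refitem Durot, C., Musta, E. (2019). On the $L_p$-error of the Grenander-type estimator in the Cox
model. arXiv:1907.06933.

\refitem Einmahl, J.~H.~J., Koning, A.~J. (1992). Limit theorems for a general weighted process under
random censoring. {\it Canad. J. Statist.} 20:77--89.

\refitem Gill, R.~D. (1983). Large sample behaviour of the product-limit estimator on the whole line.
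{\it Ann. Statist.} 11:49--58.

\refitem Hall, W.~J., Wellner, J.~A. (1980). Confidence bands for a survival curve from censored data.
{\it Biometrika} 67:133--143.

\refitem Hjort, N.~L., Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical
report, arXiv:1107.3806.

\refitem Lin, D.~Y., Fleming, T.~R., Wei, L.~J. (1994). Confidence bands for survival curves under the
proportional hazards model. {\it Biometrika} 81:73--81.

\refitem Lopuha\"a, H.~P., Nane, G.~F. (2013). An asymptotic linear representation for the Breslow
estimator. {\it Comm. Statist. Theory Methods} 42:1314--1324. arXiv:1505.02570.

\refitem O'Reilly, N.~E. (1974). On the weak convergence of empirical processes in sup-norm metrics.
{\it Ann. Probab.} 2:642--651.

\refitem Portier, F., Van Keilegom, I., El Ghouch, A. (2018). On an extension of the promotion time cure
model. arXiv:1806.01082.

\refitem Stute, W. (1995). The central limit theorem under random censorship. {\it Ann. Statist.}
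23:422--439.

\refitem Stute, W., Wang, J.-L. (1993). The strong law under random censorship. {\it Ann. Statist.}
21:1591--1607.

\refitem Tsiatis, A.~A. (1981). A large sample study of Cox's regression model. {\it Ann. Statist.}
9:93--108.

\refitem van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum
likelihood estimation for counting processes. {\it Ann. Statist.} 23:1779--1801.

\refitem Wang, J.-G. (1987). A note on the uniform consistency of the Kaplan--Meier estimator.
{\it Ann. Statist.} 15:1313--1316.

\refitem Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the
whole line. {\it Statist. Probab. Lett.} 7:311--314.

\refitem Zucker, D.~M. (1998). Restricted mean life with covariates: modification and extension of a
useful survival analysis method. {\it J. Amer. Statist. Assoc.} 93:702--709.

\end{document}
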